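# Polynomial-time list decoding of corrupted observations for all subgaussian rows with a small-ball bound

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the recovery of a $k$-sparse vector in $\mathbb R^n$ from $m$ linear measurements when an adversary, who sees the sensing matrix, leaves only a fraction $\alpha$ of them intact. The rows are i.i.d. copies of a subgaussian vector $a$ of unknown distribution. The only further assumption is a small-ball bound: $\Pr(|\langle a,u\rangle|\le\eta)\le\beta$ for all unit vectors $u$.

For fixed $\eta$ and $\alpha>\beta$, we give a randomized polynomial-time decoder that uses $(k\ln n)^{O(1)}$ measurements and returns a list of polynomial size containing a stable approximation of the signal. If $\alpha^2>\beta$, the list has bounded size, and the adversary may replace rows of the matrix as well. Neither threshold can be lowered. When the marginals of $a$ have bounded densities, every fixed corruption fraction below 1 is tolerated. No sum-of-squares certificate of anti-concentration is assumed. The exponents depend on the fixed parameters, and time is measured in the real-number model with semidefinite programming as a primitive.

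## 1. Introduction

In compressed sensing with corruption one observes

$$b=Ax^*+f^*+v. \tag{1.1}$$

Here $A\in\mathbb R^{m\times n}$, the signal $x^*$ is $k$-sparse, $v$ is small noise, and $f^*$ has at most $\rho m$ nonzero entries of arbitrary size.

Su [1] considers matrices with i.i.d. isotropic subgaussian rows and states two guarantees for weighted $\ell_1$ minimization. The first is uniform in $x^*$ and $f^*$, but $\rho$ must be a small constant. The second lets $\rho$ approach 1, but $x^*$ and $f^*$ are fixed before $A$ is drawn. We ask whether an efficient decoder can have all three features together: general subgaussian rows, a uniform guarantee, and $\rho$ close to 1.

### 1.1 Motivation

Corruption often depends on the measurements. A sensor saturates because its reading is large, and a compromised node can report values that fit a false signal. Such errors call for a uniform guarantee.

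When $\rho\ge1/2$, several signals can explain the same data, so the decoder must return a list. Also, if $\langle a_i,h\rangle=0$ for a fraction $\beta$ of the rows, an adversary who keeps only those rows hides the direction $h$. We show that, with polynomially many subgaussian measurements, a quantitative bound on this obstruction is enough for efficient decoding.

### 1.2 Previous works

Uniform recovery by $\ell_1$ methods under a constant fraction of errors is proved in [2, 3]. For Gaussian matrices, $\ell_1$ regression breaks down at $\rho\approx0.239$ [4, 5]. Fractions close to 1 are reached in [6, 7] for errors independent of the matrix.

List decoding for regression was introduced by Karmalkar, Klivans and Kothari [8] and by Raghavendra and Yau [9]. Their guarantees for general signals require the rows to be *certifiably* anti-concentrated: a small-ball inequality must have a low-degree sum-of-squares proof. This was verified for Gaussian and other light-tailed rotation-invariant laws. Bakshi et al. [10] obtained quasi-polynomial certificates for further families, including certain product laws.

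Diakonikolas, Hopkins, Pensia and Tiegel [11] proved that the *upper* moment bounds of every subgaussian law are certifiable. Their bounds lose a constant factor in the subgaussian parameter, whereas a small-ball estimate depends on cancellation between moments. To our knowledge, no polynomial-time list decoder was known for all anti-concentrated subgaussian laws, even for $k=n$.

### 1.3 Our contribution

We remove the certifiability assumption for subgaussian rows. The adversary may choose which measurements survive, and $m$ is polynomial in $k$ and $\ln n$. When only $b$ is corrupted, we decode all the way to the threshold $\alpha>\beta$.

The main new tool is a structure theorem for subgaussian moments. Any polynomial $\sum_{\ell\le t}\mathbb E[c_\ell\langle a,u\rangle^\ell]$ with bounded weights $c_\ell$ can be written with coefficient tensors of bounded Euclidean norm, if those tensors may vary with a quadratic sketch of $u$. This sketch has polynomial covering number. Consequently, every $u$ can be imitated by a Gaussian vector from an explicit list of polynomial size.

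Several ingredients come from elsewhere:

- Gaussian domination in convex order is due to van Handel [15], building on Liu [14].
- The log-concave coupling of Lemma A.1 is an idea from the work of Hua, Song and Tudose [16].
- Appell polynomials were combined with the Poincaré inequality in [17].
- Minimum-norm weights are used in [8], covering nets for norm estimation in [18], and iterative extraction of directions from Gaussian moments in [13].

*Organization of paper.* Section 2 states the results. Section 3 gives the decoder and its analysis, with supporting lemmas in Appendices A–C. Section 4 gives examples and shows that the thresholds are sharp. Section 5 concludes.

## 2. Main results

*Notations.* The Euclidean (Frobenius) norm of a vector, matrix or tensor is $\|\cdot\|$, and the operator norm is $\|\cdot\|_{\rm op}$. Absolute constants are written $C_0$. Unless stated otherwise, $C$ depends only on the parameters $\eta,\delta\in(0,1]$ below. Both may change from line to line, and $n\ge3$.

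The rows $a_1,\dots,a_m$ of $A$ are independent copies of a vector $a$ such that, for all $u\ne0$,

$$\mathbb E\exp\langle a,u\rangle\le\exp(\|u\|^2/2), \tag{SG}$$

$$\Pr\big(|\langle a,u\rangle|\le\eta\|u\|\big)\le\beta. \tag{SB}$$

Condition (SG) is the subgaussian assumption of [1] after rescaling. Isotropy is not needed.

The decoder receives a matrix $\tilde A$ with rows $\tilde a_i$, a vector $b$, and the parameters $k,\alpha,\beta,\eta,\delta,\epsilon$. It does not know the law of $a$. A $k$-sparse vector $x$ is an **$(\alpha,\epsilon)$-solution** if at least $\alpha m$ indices satisfy

$$\tilde a_i=a_i\quad\text{and}\quad|b_i-\langle a_i,x\rangle|\le\epsilon.$$

We work in the real-number model. Semidefinite programs of polynomial size, eigendecompositions and Gaussian sampling count as polynomial-time primitives.

### 2.1 Recovery with grossly corrupted observations

**Theorem 2.1.** *There are a constant $C$, an exponent $D\le C_0\eta^{-2}\ln^2(2/\delta)$ and a randomized decoder with the following property. Assume (SG), (SB) and*

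$$\beta+\delta\le\alpha\le1,\qquad m\ge C(k\ln n)^D.$$

*With probability at least $1-1/n$ over $A$, the following holds for $\tilde A=A$, every $b\in\mathbb R^m$ and every $\epsilon>0$.*

*The decoder runs in time $\big(mn\ln(e+\|b\|_\infty/\epsilon)\big)^C$ and returns at most $n^C$ vectors. With probability at least $1-1/n$ over its own randomness, every $(\alpha,\epsilon)$-solution lies within distance $C\epsilon$ of one of them.*

In (1.1), suppose $\|v\|\le\sigma\sqrt m$. Then $x^*$ is a $(1-\rho-\delta,\sigma/\sqrt\delta)$-solution. We therefore obtain error $C\sigma$ for every fixed $\rho<1-\beta$. If $v=0$, any $\epsilon>0$ may be used, and the cost is polynomial in the number of digits required.

#### Contribution and relevant previous works

The quantity $1-\beta$ plays the role of the relative minimum distance of the code $x\mapsto Ax$. Counting pairwise overlaps of agreement sets bounds the list only when $\alpha^2>\beta$, which is the Johnson bound. Theorem 2.1 goes beyond this bound and reaches the minimum distance.

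The number of measurements is polynomial in $k$, whereas it is nearly linear in the regimes treated in [1, 3, 5]. Theorem 2.1 does not replace those results in their own regimes.

### 2.2 Recovery with corrupted rows

**Theorem 2.2.** *In Theorem 2.1, assume in addition that $\alpha^2\ge\beta+\delta$. Then there is a decoder for which the same conclusions hold for every $\tilde A\in\mathbb R^{m\times n}$, with a list of at most $2\alpha/\delta$ vectors.*

In particular, if $\beta\le\alpha^2/2$, the list has at most $4/\alpha$ elements.

#### Contribution and connections to existing works

For $k=n$, this is list-decodable linear regression as in [8, 9], with the inliers selected by the adversary and with (SB) in place of a certificate. The statistical query lower bound of [12] indicates that the exponents must grow as $\alpha\to0$, even for Gaussian rows.

## 3. Proof of Theorems 2.1 and 2.2

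*Notations.* For an integer $t\ge2$, put

$$\mathcal H=\bigoplus_{r=0}^t(\mathbb R^n)^{\otimes r},\qquad V(u)=(1,u,\dots,u^{\otimes t}),\qquad \mathcal D=\{Z\succeq0:\operatorname{tr}Z\le1\}.$$

We identify a polynomial $p$ of degree at most $t$ with its symmetric coefficient tensors, so that $p(u)=\langle p,V(u)\rangle$. The largest absolute entry of these tensors is $|p|_\infty$.

We write $f\le_{\rm sos}g$ when $g-f$ is a sum of squares of polynomials. Such inequalities can be added, and they can be multiplied when their left sides are sums of squares. The Cauchy–Schwarz inequality holds in this order.

**Definition 3.1.** A polynomial $p$ of degree at most $t$ is *$\Gamma$-tame* if there are finitely many symmetric matrices $Q_\sigma$ with $\sum_\sigma Q_\sigma^2\preceq I$, and a polynomial map $B:\mathbb R^n\to\mathcal H$ of degree at most $t$, such that

$$p(u)=\langle B(u),V(u)\rangle,\qquad\|B(0)\|\le\Gamma, \tag{3.1a}$$

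$$\|B(u)-B(v)\|^2\le_{\rm sos}\Gamma^2(1+\|u\|^2+\|v\|^2)^t\,\|\Phi(uu^T-vv^T)\|^2. \tag{3.1b}$$

Here $\Phi(Z)=(\langle Q_\sigma,Z\rangle)_\sigma$. We call $(B,\Phi)$ a *witness*.

For fixed $t$, tameness is a semidefinite constraint of polynomial size. Take as unknowns $p$, $B$ and the positive semidefinite form $Z\mapsto\|\Phi(Z)\|^2$. The matrix $\sum Q_\sigma^2$ depends linearly on this form. Condition (3.1b) is equivalent to requiring that its right side, plus $\|\xi\|^2-2\langle\xi,B(u)-B(v)\rangle$, be a sum of squares in $(u,v,\xi)$. That expression is affine in the unknowns.

Cauchy–Schwarz gives

$$\|\Phi(uu^T)\|^2\le_{\rm sos}\|u\|^2\sum_\sigma\|Q_\sigma u\|^2\le_{\rm sos}\|u\|^4. \tag{3.2}$$

Thus $B$ and $p$ are bounded on the unit ball in terms of $t$ and $\Gamma$. By polarization, $\|p\|^2\le C(t,\Gamma)n^t$. The form $\|\Phi(\cdot)\|^2$ has trace at most $n$, and the cone of sums of squares of bounded degree is closed. Hence the $\Gamma$-tame polynomials form a compact convex set.

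**Lemma 3.2 (structure of subgaussian moments).** *Let $a$ satisfy (SG). Let $c_0,\dots,c_t$ be random variables bounded by $K$, with any dependence on $a$. Then $\sum_{\ell\le t}\mathbb E[c_\ell\langle a,u\rangle^\ell]$ is $\Gamma$-tame, where $\Gamma$ depends only on $t$ and $K$.*

**Lemma 3.3 (Gaussian cover).** *Fix $t$, $\Gamma$ and $\tau\in(0,1)$. Given a $\Gamma$-tame $p$ and a witness, one can compute at most $n^{C(t,\Gamma,\tau)}$ pairs $(\mu,\Sigma)$, each with $\|\mu\|\le2$, $\Sigma\in\mathcal D$ and $\|\Sigma\|\le\tau$, with the following property. For every $\|u\|\le1$, some pair satisfies*

$$\big|\|u-\mu\|^2-\operatorname{tr}\Sigma\big|\le2\tau,\qquad \big|p(u)-\mathbb E_{g\sim N(0,\Sigma)}\,p(\mu+g)\big|\le C_1\sqrt\tau,$$

*where $C_1=C_1(t,\Gamma)$. This property fails with probability at most a prescribed $\chi$, and the time is polynomial in $n$ and $\ln(1/\chi)$.*

These lemmas are proved in Appendices A and B. To apply them, set

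$$\theta=\delta/12,\qquad M=\sqrt{2\ln(4/\theta)}.$$

For a univariate polynomial $q$, let $\mathcal P$ be the set of polynomials

$$u\mapsto\mathbb E\big[\omega\,q(y-\langle a,u\rangle)\big],$$

where $\omega\in[0,1]$ and $|y|\le M+1$ are random variables coupled arbitrarily with $a$. This set is convex.

**Lemma 3.4 (test polynomial).** *There are $t\le C_0\eta^{-2}\ln^2(2/\delta)$, a polynomial $q\ge0$ of degree at most $t$, and $\epsilon_0,\tau_0\in(0,1]$, all depending only on $\eta$ and $\delta$, with two properties. First, $q\ge1-\theta$ on $[-\epsilon_0,\epsilon_0]$. Second, every $p\in\mathcal P$ satisfies*

$$\mathbb E_{g\sim N(0,\Sigma)}\,p(\mu+g)\le\beta+\theta \tag{3.3}$$

*whenever $\|\mu\|\le2$, $\Sigma\in\mathcal D$, $\operatorname{tr}\Sigma\ge1/32$ and $\|\Sigma\|\le\tau_0$.*

Fix this $q$ and $t$. By Lemma 3.2, there is $\Gamma=\Gamma(\eta,\delta)$ such that all of $\mathcal P$ is $\Gamma$-tame. Choose $\tau\le\min(\tau_0,1/64)$ with $C_1\sqrt\tau\le\theta$. Choose $\nu=1/(Cn^t)$ so that $\nu\|p\|^2\le\theta$ for every $\Gamma$-tame $p$. Finally, put

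$$\zeta=\frac{\theta}{(t+1)(2k)^{t/2}},\qquad D=t+2.$$

If $|p|_\infty\le\zeta$, then $|p(u)|\le\theta$ for every $2k$-sparse $u$ in the unit ball.

**Lemma 3.5 (the good event).** *If $m\ge C(k\ln n)^D$, the following hold with probability at least $1-1/n$.*

*(a) For every $2k$-sparse $h\ne0$, at most $(\beta+\theta)m$ indices have $|\langle a_i,h\rangle|\le\eta\|h\|$, and at most $\theta m$ have $|\langle a_i,h\rangle|>M\|h\|$.*

*(b) For all $w\in[0,1]^m$ and $y\in[-M-1,M+1]^m$, the polynomial $\frac1m\sum_iw_iq(y_i-\langle a_i,\cdot\rangle)$ is within $\zeta$ of a member of $\mathcal P$ in the norm $|\cdot|_\infty$.*

Lemmas 3.4 and 3.5 are proved in Appendix C. From now on we work on the good event.

*Halving scheme.* The input is a $k$-sparse center $z$ and a radius $r>0$.

0. **Initialize.** Put $y_i=(b_i-\langle\tilde a_i,z\rangle)/r$ and $J=\{i:|y_i|\le M+1\}$. Define
$$\hat p_w(u)=\frac1m\sum_iw_i\,q(y_i-\langle\tilde a_i,u\rangle).$$
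For Theorem 2.1, let $\mathcal W=\{\mathbf 1_J\}$. For Theorem 2.2, let $\mathcal W$ consist of all $w\in[0,1]^m$ supported on $J$ with $\sum_iw_i\ge(\alpha-2\theta)m$.
1. **Fit.** Minimize $\|w\|^2/m+\nu\|p\|^2$ over $w\in\mathcal W$ and $\Gamma$-tame $p$, subject to $|p-\hat p_w|_\infty\le\zeta$ and all cuts added so far. If this is infeasible, return the empty list.
2. **Cover.** Apply Lemma 3.3 to $p$.
3. **Cut.** If some pair has $\operatorname{tr}\Sigma\ge1/32$ and $\mathbb Ep(\mu+g)>\beta+2\theta$, add the linear constraint (3.3) for that pair and return to step 1.
4. **Output.** For each pair, return a best $k$-term approximation of $z+r\mu$.

The cuts are what allow $m\ll n$. The data determine $p$ only on sparse vectors, while $\mu+g$ may be dense. Step 3 enforces (SB) where the data cannot.

**Lemma 3.6.** *The scheme stops after at most $Cn^t$ rounds and returns at most $N_0=n^C$ vectors. If the last cover is correct, every $(\alpha-\theta,\epsilon_0r)$-solution $x$ with $\|x-z\|\le r$ lies within $r/2$ of an output.*

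*Proof.* The functional $p\mapsto\mathbb Ep(\mu+g)$ has norm at most $\mathbb E\|V(\mu+g)\|\le C$. Each cut therefore moves $p$ by at least $\theta/C$. The feasible sets are convex and nested, and the objective is a squared Euclidean norm. So each cut raises the minimum by at least $\nu\theta^2/C^2$. The objective never exceeds 2, which bounds the number of rounds.

Let $x$ be as stated and put $u=(x-z)/r$. By Lemma 3.5(a), there is a set $S\subseteq J$ of at least $(\alpha-2\theta)m$ indices on which $\tilde a_i=a_i$ and $|y_i-\langle a_i,u\rangle|\le\epsilon_0$.

Put $w^*=\mathbf 1_J$ for Theorem 2.1 and $w^*=\mathbf 1_S$ for Theorem 2.2. In both cases $\hat p_{w^*}$ involves only true rows. Lemma 3.5(b) gives $p^*\in\mathcal P$ within $\zeta$ of it. This $p^*$ is tame and satisfies every cut, so $(w^*,p^*)$ is always feasible.

We claim that the final minimizer $(w,p)$ satisfies

$$\frac1m\sum_{i\in S}w_i\ge\beta+7\theta. \tag{3.4}$$

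For Theorem 2.1, the left side is at least $\alpha-2\theta\ge\beta+10\theta$. For Theorem 2.2, optimality against $(w^*,p^*)$ gives

$$\frac{\langle w,w^*\rangle}m\ge\frac{\|w\|^2}m-\nu\langle p,p^*\rangle\ge(\alpha-2\theta)^2-\theta\ge\beta+7\theta.$$

Since $q\ge0$ everywhere and $q\ge1-\theta$ on $[-\epsilon_0,\epsilon_0]$, (3.4) gives $\hat p_w(u)\ge\beta+6\theta$. Hence $p(u)\ge\beta+5\theta$.

The pair that Lemma 3.3 assigns to $u$ then has $\mathbb Ep(\mu+g)\ge\beta+4\theta$. It caused no cut, so $\operatorname{tr}\Sigma<1/32$. Therefore $\|u-\mu\|^2\le1/16$, that is, $\|x-(z+r\mu)\|\le r/4$. Passing to a best $k$-term approximation at most doubles this distance. ∎

*The decoder.* We maintain a list of $k$-sparse vectors and a radius $r$ such that every $(\alpha,\epsilon)$-solution is within $r$ of the list. Initially the list is $\{0\}$ and $r=(\|b\|_\infty+\epsilon)/\eta$. This is valid by Lemma 3.5(a), because $\alpha>\beta+\theta$.

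Put $\Lambda=\max(2/\eta,4/\epsilon_0)$, and choose an integer $T$ with $2^{-T}(1+\Lambda(M+1))\le1/2$. While $\epsilon\le\epsilon_02^{-T}r$, do the following.

1. Apply the halving scheme to the whole list $T$ times in succession. This gives a set $\mathcal L$ with radius $r'=2^{-T}r$.
2. Put $s=(M+1)r'$ and $F(z)=\{i:|b_i-\langle\tilde a_i,z\rangle|\le s\}$. Call $z\in\mathcal L$ *plausible* if some $w^z\in[0,1]^m$, supported on $F(z)$ and with sum $(\alpha-\theta)m$, satisfies
$$\sum_{i:\ |\langle\tilde a_i,z-z'\rangle|\le\eta\|z-z'\|}w^z_i\le(\beta+\theta)m\qquad\text{for all }z'\in\mathcal L\setminus\{z\}. \tag{3.5}$$
This is tested by a linear program.
3. Keep a maximal set $\mathcal Z$ of plausible vectors at pairwise distances greater than $\Lambda s$. Replace $r$ by $r/2$.

Suppose $z\in\mathcal L$ is within $r'$ of a solution. By Lemma 3.5(a), $F(z)$ contains at least $(\alpha-\theta)m$ indices of true rows. A multiple of their indicator satisfies (3.5), by the same lemma. So $z$ is plausible, and the solution is within $r'+\Lambda s\le r/2$ of $\mathcal Z$. The invariant is preserved.

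**Lemma 3.7 (list size).** *We have $|\mathcal Z|\le n^C$ in the setting of Theorem 2.1, and $|\mathcal Z|\le2\alpha/\delta$ in that of Theorem 2.2.*

This is proved in Appendix C.3. The loop runs at most $C\ln(e+\|b\|_\infty/\epsilon)$ times, each pass takes polynomial time, and at the end $r\le C\epsilon$. Take $\chi$ in Lemma 3.3 to be $1/n$ divided by the resulting bound on the number of calls. This proves both theorems. ∎

## 4. Examples

### 4.1 Illustrating Theorem 2.1

**Bounded densities.** Suppose (SG) holds and $\langle a,u\rangle$ has density at most $L$ for every unit $u$. We may take $\eta=\min(1,\alpha/(4L))$ and $\beta=\delta=\alpha/2$. Every fixed $\alpha>0$ is then allowed, with $D=O_L(\alpha^{-2}\ln^2(2/\alpha))$. A smaller $\eta$ makes Theorem 2.2 applicable too.

After rescaling, this covers any subgaussian vector perturbed by an independent $N(0,cI)$ vector, for fixed $c>0$. It also covers any mixture of centered Gaussians with covariances between $cI$ and $I$, however many components there are.

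**Random signs.** For independent $\pm1$ entries, (SB) holds with $\beta=1/2$ and an absolute constant $\eta$. If a unit $u$ has a coordinate larger than $\eta$ in absolute value, condition on the other signs. Otherwise use the Berry–Esseen theorem. Thus every fixed $\rho<1/2$ is allowed. The vector $e_1+e_2$ shows that no larger threshold is possible for $k\ge2$.

**Sharpness.** Let $\alpha<\beta<1$. Let $a$ be $0$ with a probability strictly between $\alpha$ and $\beta$, and standard Gaussian otherwise. Then (SG) holds, and (SB) holds for small $\eta$. With high probability, every $k$-sparse vector is an $(\alpha,0)$-solution for $b=0$. No finite list suffices.

### 4.2 Illustrating Theorem 2.2

Bounded lists are impossible in general when $\alpha^2<\beta<1$, even if $\tilde A=A$. Choose $\alpha<\alpha_0<\sqrt\beta$. Let the entries of $a$ be independent, equal to $c=(1-\alpha_0)/2$ with probability $\alpha_0$, and uniform on $[-\alpha_0,0]$ otherwise. They are centered and bounded by 1, so (SG) holds.

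To check (SB), order the coordinates of a unit vector so that $|u_1|\ge|u_2|\ge\cdots$, and put $u'=(u_2,\dots,u_n)$. We bound $\Pr(|\langle a,u\rangle|\le\eta)$ for small $\eta$, with constants depending on $\alpha_0$.

- If $|u_2|\ge\sqrt\eta$, it is at most $\alpha_0^2+O(\sqrt\eta)$. Indeed, with probability $1-\alpha_0^2$ one of the first two entries is drawn from the uniform part.
- If $|u_2|<\sqrt\eta$ and $\|u'\|\ge\eta^{1/4}$, it is $O(\eta^{1/4})$ by Berry–Esseen applied to $u'$.
- If $\|u'\|<\eta^{1/4}$, the event forces either the first entry of $a$ to be $O(\eta^{1/8})$, or the remaining sum to exceed $\eta^{1/8}$ in absolute value. These have total probability $O(\eta^{1/8})$.

So (SB) holds with $\eta$ independent of $n$. For $b=c\mathbf 1$ and $m\gg\ln n$, all of $e_1,\dots,e_n$ are $(\alpha,0)$-solutions with high probability. For small $\epsilon$, the list must have at least $n$ elements.

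## 5. Conclusions and future work

For subgaussian rows and fixed parameters, a small-ball bound alone suffices for polynomial-time list decoding. The sharp thresholds over this class are $\alpha=\beta$ for polynomial lists and $\alpha=\sqrt\beta$ for bounded lists.

The running-time exponent from our proof is very large, and we make no claim of practicality. We do not determine the best exponent $D$. We also leave open whether (SB) is needed only for sparse directions, and whether rows may be corrupted when $\beta<\alpha\le\sqrt\beta$.

## Appendix A—Subgaussian vectors and the proof of Lemma 3.2

Throughout, $G\sim N(0,I_n)$. We use two classical results.

- *Talagrand's comparison theorem* [19, §8.6]. There is an absolute constant $\kappa$ such that, in any dimension, a vector $Y$ satisfying (SG) obeys $\mathbb E\max_{\xi\in U}\langle\xi,Y\rangle\le\kappa\,\mathbb E\max_{\xi\in U}\langle\xi,G\rangle$ for every finite set $U$.
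- *The Brascamp–Lieb inequality* [20]. A law with log-concave density relative to the standard Gaussian satisfies the Poincaré inequality $\operatorname{Var}f\le\mathbb E\|\nabla f\|^2$.

**Lemma A.1** (cf. [14–16]). *Let $Y$ be finitely valued and satisfy (SG), and put $X=Y/(2\kappa)$. There is a coupling of $X$ and $G$ with $\mathbb E[G\mid X]=X$ in which every conditional law of $G$ satisfies the above Poincaré inequality.*

*Proof.* Let $f(x)=\max_i(s_i+\langle\xi_i,x\rangle)$ be a finite maximum. For independent copies $Y_l$ of $Y$,

$$\sum_{l\le N}f(Y_l/\kappa)=\max_{i_1,\dots,i_N}\sum_{l\le N}\big(s_{i_l}+\langle\xi_{i_l},Y_l\rangle/\kappa\big).$$

Group the index sequences by their empirical distribution. There are polynomially many groups in $N$, and $\sum_ls_{i_l}$ is constant on each. The vector $(Y_1,\dots,Y_N)$ satisfies (SG). By the comparison theorem, the maximum over each group has expectation at most $N\,\mathbb Ef(G)$. By the bounded differences inequality, maximizing over groups adds only $O(\sqrt{N\ln N})$. Letting $N\to\infty$ gives

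$$\mathbb Ef(2X)\le\mathbb Ef(G). \tag{A.1}$$

Let $X$ take the values $x_i$ with probabilities $\pi_i>0$. Consider

$$\Psi(s,\xi)=\mathbb E\ln\sum_i\pi_ie^{s_i+\langle\xi_i,G\rangle}-\sum_i\pi_i\big(s_i+\langle\xi_i,x_i\rangle\big).$$

Since $\mathbb EX=0$, a common shift of all pairs $(s_i,\xi_i)$ leaves $\Psi$ unchanged. We may therefore restrict to $\sum_i\pi_i(s_i,\xi_i)=0$. On this subspace, the subtracted term is at most $\frac12\mathbb Ef(2X)$. By (A.1),

$$\Psi\ge\tfrac12\mathbb Ef(G)+\ln\min_i\pi_i.$$

On the same subspace, $f\ge0$, and $\mathbb Ef(G)$ is continuous, positively homogeneous and zero only at the origin. Hence $\Psi$ attains its minimum.

At a minimizer, define $\Pr(X=x_i\mid G)$ to be proportional to $\pi_ie^{s_i+\langle\xi_i,G\rangle}$. Stationarity in $s_i$ gives the marginal $\pi_i$. Stationarity in $\xi_i$ gives $\mathbb E[G\mid X=x_i]=x_i$. Each function $\Pr(X=x_i\mid G=\cdot)$ is log-concave, so Brascamp–Lieb applies. ∎

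For a symmetric tensor $L$, write $L[e]$ and $L[Z]$ for its contractions with a vector $e$ and a matrix $Z$.

**Lemma A.2.** *Let $W$ be centered, have all exponential moments, and satisfy the Poincaré inequality. Its cumulant tensors satisfy $\|K_j[e]\|\le(j-1)!\,\|e\|$ for $j\ge2$.*

*Proof.* Put $\Lambda_W(u)=\ln\mathbb Ee^{\langle u,W\rangle}$. Define symmetric tensors $P_j(w)$ by

$$e^{\langle u,w\rangle-\Lambda_W(u)}=\sum_{j\ge0}\langle P_j(w),u^{\otimes j}\rangle/j!.$$

Then $\mathbb EP_j(W)=0$ for $j\ge1$. For a symmetric tensor $S$, we have $\partial_i\langle P_j,S\rangle=j\langle P_{j-1},S[e_i]\rangle$. The Poincaré inequality and induction give

$$\mathbb E\langle P_j(W),S\rangle^2\le j!^2\|S\|^2.$$

Expanding the identity $\mathbb E[We^{\langle u,W\rangle-\Lambda_W(u)}]=\nabla\Lambda_W(u)$ gives

$$\langle K_{j+1}[e],S\rangle=\mathbb E\big[\langle e,W\rangle\langle P_j(W),S\rangle\big]\le j!\,\|e\|\,\|S\|.$$

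Take $S=K_{j+1}[e]$. ∎

**Proof of Lemma 3.2.** Conditional expectations of $a$ on finite $\sigma$-fields satisfy (SG) and approximate $a$ in $L^t$. Since the tame polynomials form a closed set, we may assume that $a$ is finitely valued. After rescaling, it suffices to treat

$$p(u)=\sum_{\ell\le t}\mathbb E[c_\ell(X)\langle X,u\rangle^\ell],$$

with $X$ as in Lemma A.1 and the $c_\ell$ bounded in terms of $t$ and $K$.

*Step 1: deconvolution.* Let $K_j$ be the cumulant tensors of $G-X$ conditionally on $X$. Put $L_2=I-K_2$ and $L_j=-K_j/(j-1)!$ for $j\ge3$. These are functions of $X$. By Lemma A.2 and $0\preceq K_2\preceq I$,

$$\|L_j[e]\|\le\|e\|. \tag{A.2}$$

By the definition of cumulants, the following holds as a power series in $u$:

$$e^{\langle X,u\rangle}=\mathbb E\big[e^{\langle G,u\rangle-\|u\|^2/2}\mid X\big]\cdot\exp\Big(\sum_{j\ge2}\frac{\langle L_j,u^{\otimes j}\rangle}{j}\Big).$$

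Expand $e^{\langle G,u\rangle-\|u\|^2/2}=\sum_r\langle H_r(G),u^{\otimes r}\rangle/\sqrt{r!}$. The Hermite tensors $H_r$ satisfy $\mathbb E\langle H_r(G),S\rangle^2\le\|S\|^2$. Comparing degrees shows that $p$ is a linear combination of terms

$$\mathbb E\Big[c(X)\,\langle H_r(G),u^{\otimes r}\rangle\prod_i\langle L_{j_i},u^{\otimes j_i}\rangle\Big],\qquad |c|\le1,\quad j_i\ge2,\quad r+\sum_ij_i\le t. \tag{A.3}$$

The number of terms and their coefficients are bounded in terms of $t$ and $K$.

*Step 2: the sketch.* Fixing $j-2$ indices of $L_j$ leaves a symmetric matrix. By (A.2), the squares of these matrices sum to at most $I$. Therefore

$$\|\Phi(Z)\|^2=\frac1t\,\mathbb E\sum_{j=2}^t\|L_j[Z]\|^2$$

defines a map $\Phi$ of the form required in Definition 3.1. As in (3.2), we also have $\|L_j[uu^T]\|^2\le_{\rm sos}\|u\|^4$.

*Step 3: the map $B$.* Let $\lambda_j(u)$ be $L_j$ contracted with $\lfloor j/2\rfloor$ copies of $uu^T$. It is a scalar for even $j$ and a vector for odd $j$. For the term (A.3), set

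$$F_X(u)=\bigotimes_i\lambda_{j_i}(u),\qquad B(u)=\mathbb E\big[c(X)\,H_r(G)\otimes F_X(u)\big].$$

Then (A.3) equals $\langle B(u),V(u)\rangle$.

For any tensors $E_x$ indexed by the values of $X$, Bessel's inequality in each coordinate gives

$$\big\|\mathbb E[c(X)H_r(G)\otimes E_X]\big\|^2\le\mathbb E\|E_X\|^2.$$

In particular, $\|B(0)\|\le1$. The difference of the two sides is a positive semidefinite quadratic form in $(E_x)_x$. Substituting polynomials for the $E_x$ therefore gives

$$\|B(u)-B(v)\|^2\le_{\rm sos}\mathbb E\|F_X(u)-F_X(v)\|^2. \tag{A.4}$$

The tensor $F_X(u)$ is multilinear in at most $t/2$ copies of $uu^T$. Replace these by $vv^T$ one at a time. This writes $F_X(u)-F_X(v)$ as a sum of at most $t/2$ tensor products, each containing $\Delta=uu^T-vv^T$ exactly once.

The squared norm of a tensor product is the product of the squared norms. Apply Cauchy–Schwarz to each factor, and use the last inequality of Step 2 for the factors without $\Delta$. Each summand then has squared norm

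$$\le_{\rm sos}\|L_j[\Delta]\|^2\,\|u\|^{4i}\|v\|^{4i'}\le_{\rm sos}\|L_j[\Delta]\|^2(1+\|u\|^2+\|v\|^2)^t$$

for some $j$ and some $i,i'$ with $2i+2i'\le t$.

Now use (A.4) and the inequality $\|\sum_{l\le N}E_l\|^2\le_{\rm sos}N\sum_l\|E_l\|^2$. This proves (3.1b) for each term (A.3). The same $\Phi$ serves all terms, so the same inequality proves (3.1b) for their linear combination. ∎

## Appendix B—Proof of Lemma 3.3

Here $C$ depends only on $t$ and $\Gamma$. Adjoin the identity to the matrices $Q_\sigma$. Then $\sum Q_\sigma^2\preceq2I$, condition (3.1b) still holds, and $\operatorname{tr}Z$ is a coordinate of $\Phi(Z)$.

**Lemma B.1.** *A $\tau$-net of $\mathcal D$ for the seminorm $\|\Phi(\cdot)\|$, of size at most $n^{C_0/\tau^4}$, can be computed with failure probability $\chi$. For fixed $\tau$, the time is polynomial in $n$ and $\ln(1/\chi)$.*

*Proof.* Put $\tau'=\tau/5$ and $\lambda=8\sqrt{\ln2n}/\tau'^2$. Draw a standard Gaussian vector $\gamma$. Let $Z_\gamma\in\mathcal D$ minimize $\|\Phi(Z)-\gamma/\lambda\|$.

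Fix $Z^*\in\mathcal D$. Suppose for the moment that $\gamma=\lambda\Phi(Z^*)+\gamma'$, with $\gamma'$ standard Gaussian. The projection inequality gives

$$\|\Phi(Z_\gamma-Z^*)\|^2\le\frac1\lambda\langle\gamma',\Phi(Z_\gamma-Z^*)\rangle\le\frac2\lambda\Big\|\sum_\sigma\gamma'_\sigma Q_\sigma\Big\|_{\rm op}.$$

The matrix Gaussian series bound [21, Ch. 4] says that the last norm has expectation at most $(2\|\sum Q_\sigma^2\|_{\rm op}\ln2n)^{1/2}\le2\sqrt{\ln2n}$. So, under this shifted law, $Z_\gamma$ is within $\tau'$ of $Z^*$ with probability at least $1/2$.

By (3.2) and convexity, $\|\Phi(Z^*)\|^2\le2$. The likelihood ratio of the shift thus has second moment at most $e^{2\lambda^2}$. By Cauchy–Schwarz, the same event has probability at least

$$\pi_0=\tfrac14e^{-2\lambda^2}\ge n^{-C_0/\tau^4}$$

under the original law.

It follows that any subset of $\mathcal D$ with pairwise distances greater than $2\tau'$ has at most $1/\pi_0$ points. Fix a maximal such subset. With probability at least $1-\chi$, a sample of $\lceil\pi_0^{-1}\ln(1/(\pi_0\chi))\rceil$ independent points $Z_\gamma$ comes within $\tau'$ of each of its members. The sample is then a $3\tau'$-net. Return a maximal subset of the sample with pairwise distances greater than $2\tau'$. ∎

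*The algorithm.* For each point $Z$ of the net, let $\Sigma_Z$ be the element of least Frobenius norm in

$$\{\Sigma\in\mathcal D:\|\Phi(\Sigma-Z)\|\le\tau\}.$$

For $\|\mu\|\le2$ and $\Sigma=\Sigma_Z$, write $v=\mu+g$ with $g\sim N(0,\Sigma)$, and put $\bar B=\mathbb EB(v)$. Each fixed moment of $\|v\|$ is bounded independently of $n$. By (3.1) and (3.2), $\|\bar B\|\le C$.

Let $U_{r,i}$ be the $n\times n^{r-1}$ flattening of the order-$r$ component of $\bar B$ along its $i$-th index. Define

$$R_1=\sum_\sigma Q_\sigma\mu\mu^TQ_\sigma,\qquad R_2=\sum_{1\le i\le r\le t}U_{r,i}U_{r,i}^T,\qquad R(\mu,Z)=\Sigma+R_1+R_2.$$

The three summands are positive semidefinite, with traces at most $1$, $8$ and $t\|\bar B\|^2$. Hence $\|R(\mu,Z)\|\le C_2$ for a constant $C_2=C_2(t,\Gamma)$. Put $\xi=\tau^2/C_2$.

Grow a tree of depth $\lceil\xi^{-2}\rceil$ from the root $\mu=0$. The children of $\mu$ are the vectors $\mu\pm\xi e$ of norm at most 2, where $Z$ ranges over the net and $e$ over an orthonormal eigenbasis of $R(\mu,Z)$. Output all pairs $(\mu,\Sigma_Z)$ such that $\mu$ is a node and $\|\Sigma_Z\|\le\tau$. The branching is polynomial and the depth is constant, so the output has polynomial size.

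*Finding the pair.* Fix $\|u\|\le1$. Consider a node $\mu$ for which $h=u-\mu$ has norm at most 1, as at the root. Choose a net point $Z$ within $\tau$ of $hh^T$. Then $hh^T$ belongs to the convex set defining $\Sigma=\Sigma_Z$, so

$$\|\Phi(hh^T-\Sigma)\|\le2\tau,\qquad h^T\Sigma h\ge\|\Sigma\|^2. \tag{B.1}$$

Write $R=R(\mu,Z)$. Expanding in its eigenbasis gives

$$h^TRh\le\|R\|\Big(\sum_e\langle h,e\rangle^4\Big)^{1/2}\le C_2\max_e|\langle h,e\rangle|.$$

If $h^TRh>\tau^2$, one of the vectors $\mu\pm\xi e$ therefore decreases $\|h\|^2$ by more than $\xi^2$. That vector has norm at most 2, so it is a child. This can happen fewer than $\xi^{-2}$ times. We thus reach a node with

$$h^TRh\le\tau^2. \tag{B.2}$$

By (B.1), $\|\Sigma\|\le\tau$, so this pair is output. The trace coordinate in (B.1) gives $|\|h\|^2-\operatorname{tr}\Sigma|\le2\tau$.

*Comparing the values.* We have

$$uu^T-vv^T=(\mu h^T+h\mu^T)+(hh^T-\Sigma)+(\Sigma-gg^T)-(\mu g^T+g\mu^T).$$

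The images of these four terms under $\Phi$ have mean squared norms bounded, respectively, by

$$4h^TR_1h\le4\tau^2,\qquad4\tau^2,\qquad2\sum_\sigma\operatorname{tr}(Q_\sigma\Sigma Q_\sigma\Sigma)\le4\tau,\qquad4\operatorname{tr}(R_1\Sigma)\le32\tau.$$

Hence $\mathbb E\|\Phi(uu^T-vv^T)\|^2\le C\tau$. By (3.1b) and Cauchy–Schwarz,

$$\mathbb E\big[\|B(u)-B(v)\|\,\|V(v)\|\big]\le C\sqrt\tau,\qquad\|B(u)-\bar B\|\le C\sqrt\tau.$$

Now decompose

$$p(u)-p(v)=\langle B(u)-B(v),V(v)\rangle+\langle B(u)-\bar B,V(u)-V(v)\rangle+\langle\bar B,V(u)-V(v)\rangle.$$

The first two terms have expected absolute value at most $C\sqrt\tau$. Telescoping each $u^{\otimes r}-v^{\otimes r}$ bounds the absolute value of the third by

$$C(1+\|v\|)^t\big((h-g)^TR_2(h-g)\big)^{1/2}.$$

By (B.2),

$$\mathbb E(h-g)^TR_2(h-g)=h^TR_2h+\operatorname{tr}(R_2\Sigma)\le C\tau.$$

A final application of Cauchy–Schwarz gives $\mathbb E|p(u)-p(v)|\le C_1\sqrt\tau$. ∎

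## Appendix C—Supporting lemmas of Theorems 2.1 and 2.2

### C.1 Proof of Lemma 3.4

Put $N=\lceil\log_2(9/\theta)\rceil$, $\lambda=16/\eta$ and

$$\psi(x)=\Big(\frac{\sin\lambda x}{\lambda x}\Big)^N.$$

Then $\psi(0)=1$, $|\psi|\le1$, and $|\psi(x)|\le2^{-N}$ for $|x|\ge\eta/8$. Also, $\psi$ is the characteristic function of a variable bounded by $N\lambda$, so $|\psi^{(d)}|\le(N\lambda)^d$.

Let $d$ be a sufficiently large absolute multiple of $\lceil N\lambda\rceil^2$. Let $q_0$ be the Taylor polynomial of $\psi$ at 0 of degree $d-1$. Set $q=q_0^2$ and $t=2d$. Since $q(0)=1$, a suitable $\epsilon_0$ exists. Choose $\tau_0\le1/d$ with $2^{13}\tau_0^2\le\theta/3$.

Let $p\in\mathcal P$ arise from $(a,y,\omega)$, and take $g$ independent of these variables. Put $Y=y-\langle a,\mu+g\rangle$. Since $q\ge0$, we have $\mathbb Ep(\mu+g)\le\mathbb Eq(Y)$.

Given $(a,y)$, the variable $\langle a,g\rangle$ is a centered Gaussian. Among intervals of a fixed length, the centered one has the most mass. Using this, then (SB) conditionally on $g$, and then Chebyshev's inequality, we get

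$$\Pr(|Y|\le\eta/8)\le\Pr(|\langle a,g\rangle|\le\eta/8)\le\beta+\Pr(\|g\|<1/8)\le\beta+2^{13}\tau_0^2.$$

The last step uses $\mathbb E\|g\|^2\ge1/32$ and $\operatorname{Var}\|g\|^2=2\|\Sigma\|^2$. Thus $\mathbb E\psi(Y)^2\le\beta+2\theta/3$.

Since $\|\Sigma\|_{\rm op}\le1/d$, Gaussian concentration gives $(\mathbb E\|g\|^{2d})^{1/2d}\le C_0$. By (SG) and $M\le C_0\sqrt d$, it follows that $\|Y\|_{L^{2d}}\le C_0\sqrt d$. Taylor's theorem gives

$$\|(\psi-q_0)(Y)\|_{L^2}\le\big(C_0N\lambda/\sqrt d\big)^d\le2^{-d}.$$

Therefore $\mathbb Eq(Y)\le\mathbb E\psi(Y)^2+3\cdot2^{-d}\le\beta+\theta$. ∎

### C.2 Proof of Lemma 3.5

(a) The two events have probabilities at most $\beta$ and $\theta/2$. Slabs with $2k$-sparse normals form a class of VC dimension at most $C_0k\ln n$. The VC inequality proves (a) with failure probability at most $n^{-2}$.

(b) Write $q(y-s)=\sum_\ell q_\ell(y)s^\ell$. For $S=(S_\ell)\in\mathcal H$ with entrywise norm $\|S\|_1\le1$, put

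$$h_S(a)=\max_{\omega\in[0,1],\,|y|\le M+1}\ \omega\sum_\ell q_\ell(y)\langle S_\ell,a^{\otimes\ell}\rangle.$$

The support function of $\mathcal P$ is $S\mapsto\mathbb Eh_S(a)$. By duality, every polynomial in (b) has $|\cdot|_\infty$-distance from $\mathcal P$ at most

$$\Xi=\sup_{\|S\|_1\le1}\Big(\frac1m\sum_ih_S(a_i)-\mathbb Eh_S(a)\Big).$$

We have $0\le h_S(a)\le H(a):=C(1+\|a\|_\infty)^t$. For $r=2\ln n$, (SG) gives $\|H(a)\|_{L^r}\le C(\ln n)^{t/2}$. Moreover,

$$|h_S(a)-h_{S'}(a)|^2\le C\sum_\ell\langle S_\ell-S'_\ell,a^{\otimes\ell}\rangle^2.$$

Gaussian symmetrization and the Sudakov–Fernique inequality give, with independent standard Gaussians $\gamma_{i\ell}$,

$$\mathbb E\Xi\le C\,\mathbb E\max_{\ell\le t}\Big|\frac1m\sum_i\gamma_{i\ell}a_i^{\otimes\ell}\Big|_\infty\le\frac{C(\ln n)^{(t+1)/2}}{\sqrt m}.$$

The $i$-th Doob martingale difference of $\Xi$ is at most $(H(a_i)+\mathbb EH(a))/m$ in absolute value. Burkholder's inequality gives $\|\Xi-\mathbb E\Xi\|_{L^r}\le Cr(\ln n)^{t/2}/\sqrt m$.

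By Markov's inequality, $\Xi\le C(\ln n)^{t/2+1}/\sqrt m$ with probability at least $1-n^{-2}$. This is less than $\zeta$ when $m\ge C(k\ln n)^{t+2}$. ∎

### C.3 Proof of Lemma 3.7

*The setting of Theorem 2.2.* Let $z\ne z'$ belong to $\mathcal Z$. Every $i\in F(z)\cap F(z')$ satisfies

$$|\langle\tilde a_i,z-z'\rangle|\le2s\le\eta\|z-z'\|.$$

By (3.5), $\langle w^z,w^{z'}\rangle\le(\beta+\theta)m$. With $L=|\mathcal Z|$, Cauchy–Schwarz gives

$$L^2(\alpha-\theta)^2\le\frac1m\Big\|\sum_zw^z\Big\|^2\le L\alpha+L^2(\beta+\theta).$$

Hence $L\le\alpha/(\delta-3\theta)\le2\alpha/\delta$.

*The setting of Theorem 2.1.* Here every member of $\mathcal Z$ is an $(\alpha-\theta,s)$-solution. Say that $z$ *sees scale $j$* in a set if that set has a point whose distance from $z$ lies in $(2^{j-1},2^j]$.

We first show that each $z\in\mathcal Z$ sees boundedly many scales in $\mathcal Z$. Let $z'\in\mathcal Z$ be another point, at distance $\varrho>2s/\eta$. By Lemma 3.5(a), at least $(\alpha-\beta-3\theta)m\ge9\theta m$ indices of $F(z')$ satisfy

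$$\eta\varrho<|\langle a_i,z'-z\rangle|\le M\varrho.$$

For these indices,

$$\eta\varrho/2<|b_i-\langle a_i,z\rangle|\le2M\varrho.$$

The middle quantity does not depend on $z'$. A given index can therefore serve at most $\log_2(4M/\eta)+2$ scales. So $z$ sees at most

$$J_0=\frac{\log_2(4M/\eta)+2}{9\theta}$$

scales.

We now prove by induction on $j$ that $|\mathcal Y|\le N_0^{3j}$ whenever every point of $\mathcal Y\subseteq\mathcal Z$ sees at most $j$ scales in $\mathcal Y$. This is clear if $\mathcal Y$ has at most one point, which includes the case $j=0$.

Otherwise, let $\varrho=\operatorname{diam}\mathcal Y>4s/\epsilon_0$. Apply Lemma 3.6 at the radii $\varrho$, $\varrho/2$ and $\varrho/4$, starting from any point of $\mathcal Y$. This covers $\mathcal Y$ by at most $N_0^3$ balls of radius $\varrho/8$, and so divides it into pieces of diameter at most $\varrho/4$.

Every point of $\mathcal Y$ has a partner in $\mathcal Y$ at distance at least $\varrho/2$. It cannot see that scale inside its own piece. Each piece therefore satisfies the induction hypothesis with $j-1$.

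We conclude that $|\mathcal Z|\le N_0^{3J_0}\le n^C$. ∎
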